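\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title[Changes near the edge of a design]{Changes near the edge of a design:
convex hulls determine the detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests are studied for a change that occurs across an unknown hyperplane in a
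$d$--dimensional design, and that may affect only a few observations at its
edge. For fixed $d$, independent normal errors of known variance, and every
design in general position, we find the minimax detection boundary up to an
additive constant at every level of trimming. It equals
$(2\log(2+\Lambda))^{1/2}$, where $\Lambda$ is an explicit count of the facets
of convex hulls of random subsamples of the design. One untrimmed test attains
the boundary at all trimming levels, also under dependent sub--Gaussian errors.
The result extends to linear regression with balanced leverages. We further
obtain a critical value for the R\'enyi statistic, and show under a regularity
condition on the hulls that this statistic is minimax for the size of the jump.
The lower bounds rest on a topological proof that a point set with many facets
carries a widely spread random half--space.
\end{abstract}

\maketitle

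\section{Introduction}\label{s-int}

This paper asks how large a change must be in order to be detected when it may
be confined to the edge of the sample. If the observations are ordered in time,
the edge consists of the two end points. In threshold regression and subgroup
analysis the regimes are separated instead by an unknown hyperplane in a vector
of $d$ covariates, one of which may be time; see Seo and Linton (2007), Fan et
al.\ (2017) and Lee et al.\ (2021). A small regime can then be cut off anywhere
along the boundary of the cloud of design points. The cost of searching for it
depends on the shape of this cloud, and we determine that cost for each design
in general position.

Much is known when $d=1$. The maximum of the standardized CUSUM process of $T$
observations grows like $(2\log\log T)^{1/2}$; see Darling and Erd\H{o}s (1956)
and Cs\"org\H{o} and Horv\'ath (1997). Andrews (1993) avoids this growth by
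trimming a fixed fraction of the sample. Horv\'ath, Miller and Rice (2020),
whose paper is our starting point, trim only a vanishing fraction and maximize
the raw difference of the two sample means. Their R\'enyi statistic converges
to the larger of two independent variables, one for each end of the sample.
Verzelen et al.\ (2023) prove that $(2\log\log T)^{1/2}$ is the minimax
detection boundary to first order, and that weaker changes can be found away
from the ends.

For other families of sets, sharp boundaries are available when the sets can be
translated over a regular design, so that many disjoint copies exist. We refer
to D\"umbgen and Spokoiny (2001), Arias--Castro et al.\ (2005, 2011) and Chan
and Walther (2013). K\"onig et al.\ (2020) calibrate a scan over the
half--spaces of a grid with a penalty of order $(\log(T/s))^{1/2}$ for sets of
$s$ points, and prove optimality for cubes. Addario--Berry et al.\ (2010) bound
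the order of magnitude of the boundary for general families; see also Abdalla
et al.\ (2026). We know of no earlier work that gives the boundary for
half--spaces as a function of the design.

We show that the boundary is governed by convex hulls. Let $F(u)$ be the
expected number of facets of the hull of a subsample that retains each design
point with probability $u$. If each regime contains at least $t$ observations,
the smallest standardized change that can be reliably detected is
\begin{equation}\label{e-intro}
\left\{2\log\left(2+\int_0^{1/t}F(u)\frac{du}{u}\right)\right\}^{1/2}+O(1).
\end{equation}
This holds for independent normal errors of known variance, for all $T$ and
$t$, and for every design with no $d+1$ points on a hyperplane. The $O(1)$ term
is bounded in terms of $d$ and the error probabilities alone. An interval has
two facets, which explains the Darling--Erd\H{o}s rate. For $d\ge2$ and $t=1$
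the squared boundary is asymptotic to $(d+1)\log\log T$ for normal covariates,
to $2d\log\log T$ for uniform covariates on a cube, and to
$2\frac{d-1}{d+1}\log T$ for uniform covariates on a ball. For the R\'enyi
statistic, and under a regularity condition on $F$, the integral is replaced by
the single value $F(1/t)$. Our upper bounds permit dependent errors, but they
need sub--Gaussian tails, which Horv\'ath et al.\ (2020) do not.

The difficulty lies in the lower bound. A general design has no symmetry, and
for $d\ge4$ the number of facets can far exceed the number of points, so that
disjoint alternatives cannot yield \eqref{e-intro}. We use a prior that
minimizes an overlap energy, and bound this energy by a degree argument on the
sphere of directions.

Section \ref{s-main} introduces the statistics and states the main result and
the geometric theorem behind it. Section \ref{s-reg} treats linear regression.
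The R\'enyi statistic is compared with the standardized one in Section
\ref{s-ren}. Section \ref{s-ex} covers implementation and random designs. All
proofs of theorems are collected in Appendix \ref{s-pf}.

\section{Change plane statistics, and their detection boundary}\label{s-main}

Let $z_1,\ldots,z_T\in\RR^d$, $T\ge d+2$, be nonrandom design points. We
identify the index $i$ with the point $z_i$.

\begin{assumption}\label{a-gp}
No $d+1$ of the design points lie on a hyperplane.
\end{assumption}

A \emph{cap} of a finite set $R\subset\RR^d$ is a set $\{z\in R:\ell(z)>0\}$
with $\ell$ an affine function. Unless another set is named, caps are caps of
the design. The complement of a cap is a cap. For integers $1\le t\le T/2$ put
\[
t(H)=\min(|H|,T-|H|),\qquad \cH_t=\{H\mbox{ a cap}: t(H)\ge t\}.
\]
We begin with the location model
\begin{equation}\label{e-model}
X_i=\mu+\Delta\one\{i\in H^*\}+e_i,\qquad 1\le i\le T,
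\end{equation}
in which $\mu$, $\Delta$ and $H^*\in\cH_1$ are unknown, and test
$H_0:\Delta=0$ against $H_A:\Delta\ne0$. The choice $d=1$, $z_i=i$ gives the
model with at most one change in the mean. Epidemic changes correspond to
$z_i=(i,i^2)$, and polynomial boundaries are obtained by adding monomials to
the covariates.

\begin{assumption}\label{a-sg}
With a known $\sigma>0$, the vector $e=(e_1,\ldots,e_T)$ satisfies
$E\exp\langle a,e\rangle\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\RR^T$.
\end{assumption}

Assumption \ref{a-sg} covers independent $N(0,\sigma^2)$ errors and
conditionally sub--Gaussian martingale differences. It also covers centered
stationary Gaussian sequences with nonnegative summable autocovariances, with
$\sigma^2$ the long run variance.

Write $n_s=s(T-s)/T$, and let $\bar X_H$ be the mean of the $X_i$, $i\in H$. The
standardized CUSUM at $H$ and the standardized size of the change are
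\[
Z(H)=n_{|H|}^{1/2}\,|\bar X_H-\bar X_{H^c}|/\sigma
\qquad\mbox{and}\qquad
\rho=n_{|H^*|}^{1/2}\,|\Delta|/\sigma .
\]

Let $\cV$ be the set of the $2\binom Td$ oriented hyperplanes through $d$ design
points, and let $j(h)$ be the number of design points strictly on the positive
side of $h\in\cV$. Let $R_u$ retain the design points independently with
probability $u\in(0,1]$. Then $h$ is a facet of the convex hull of $R_u$ when
its $d$ points are retained and the $j(h)$ points beyond it are not. (A set of
exactly $d$ points thus has two facets.) The expected number of facets is
therefore
\[
F(u)=\sum_{h\in\cV}u^d(1-u)^{j(h)} .
\]
We define
\begin{equation}\label{e-b}
\Lambda_t=\int_0^{1/t}F(u)\frac{du}{u},\qquad
b_t=\{2\log(2+\Lambda_t)\}^{1/2}.
\end{equation}
If the points are inserted one at a time in random order, $d\Lambda_1$ is the
expected number of facets that ever appear. For $d=1$ it is the expected number
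of upper and lower records. Our test statistic is
\[
M_T=\max_{H\in\cH_1}\{Z(H)-b_{t(H)}\}.
\]
It uses an additive correction for scale, as in D\"umbgen and Spokoiny (2001),
and it has no trimming parameter.

\begin{theorem}\label{t-main}
Suppose that Assumption \ref{a-gp} holds and $0<\eps<1$. There is a constant
$C_0$, depending only on $d$ and $\eps$, with the following properties.

{\rm(i)} Under Assumption \ref{a-sg}, the test that rejects when $M_T>C_0/2$ has
size at most $\eps$. Its power is at least $1-\eps$ whenever
$\rho\ge b_{t(H^*)}+C_0$.

{\rm(ii)} Let the errors be independent $N(0,\sigma^2)$. For every
$1\le t\le T/2$ and every test, there is an alternative with $H^*\in\cH_t$ and
$\rho\ge b_t-C_0$ at which the power exceeds the size by at most $\eps$.
\end{theorem}

For $\alpha,\beta>0$ with $\alpha+\beta<1$, let $\rho^*_t$ be the infimum of
those $r>0$ for which some test of size at most $\alpha$ has power at least
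$1-\beta$ against all alternatives with $H^*\in\cH_t$ and $\rho\ge r$.

\begin{corollary}\label{c-main}
If Assumption \ref{a-gp} holds and the errors are independent $N(0,\sigma^2)$,
then $|\rho_t^*-b_t|\le C(d,\alpha,\beta)$. Moreover, under $H_0$ and for fixed
$d$,
\[
\max_{H\in\cH_t}Z(H)=b_t+O_P(1)
\]
uniformly in $T$, $t$ and the design.
\end{corollary}

\begin{rem}\label{r-count}
The proof of part (i) shows that there are roughly at most $\Lambda_t$
essentially different caps in $\cH_t$. For a general family of sets, the number
of essentially different members does not determine the boundary. Take $N$
blocks of one kind and $N^{1/2}$ of another, all disjoint and of equal size, and
let the mean shift from zero on one block of each kind. There are $N^{3/2}$ well
separated alternatives, which suggests $\rho^2\approx3\log N$. Yet a scan over
the blocks of the second kind succeeds at $\rho^2\approx2\log N$. By part (ii),
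no design in general position allows such a saving for all of its caps at once.
\end{rem}

The reason is the following property of finite point sets.

\begin{theorem}\label{t-spread}
Let $k\ge1$ be an integer, $K=k+d$ and $P_K=32dK^{3d+3}$. Let $R\subset\RR^d$ be
a finite set of more than $(d+1)K$ points, no $d+1$ of them on a hyperplane,
whose convex hull has $f$ facets. If $\theta\ge0$ and $fe^{-\theta K}>P_K^d$,
then there is a distribution on the $k$--point caps of $R$ such that two
independent draws $H,H'$ satisfy
\[
E\left[e^{\theta|H\cap H'|}\one\{H\cap H'\ne\emptyset\}\right]
\le P_K\left(e^{\theta K}/f\right)^{1/d}.
\]
\end{theorem}

When $k$ is a large power of $\log f$, this says that the two caps share a
fraction $x$ of their points with probability at most $f^{-x}$, up to
logarithmic factors, for all $0<x\le1$ simultaneously. Distributions of this
kind are called spread. They are central in Alweiss et al.\ (2021), and
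Shangguan (2026) studies their consequences in Vapnik--Chervonenkis classes.
Here the issue is their existence. A different link between random hulls and
small caps of an arbitrary distribution is given by B\'ar\'any et al.\ (2020).

\section{Extension to tests in regression models}\label{s-reg}

Consider the model
\begin{equation}\label{e-reg}
X_i=x_i^\top\beta+x_i^\top\delta\,\one\{i\in H^*\}+e_i,\qquad 1\le i\le T,
\end{equation}
where the $x_i\in\RR^p$ are nonrandom and have first coordinate one. The null
hypothesis is $\delta=0$. The regressors may be functions of the $z_i$. We ask
that no observation in a large cap has excessive leverage.

\begin{assumption}\label{a-lev}
There are $B\ge1$ and an integer $1\le t_0\le T/2$ such that, for every cap $H$
with $|H|\ge t_0$ and every $\delta\in\RR^p$,
\[
\max_{i\in H}(x_i^\top\delta)^2\le\frac{B}{|H|}\sum_{i\in H}(x_i^\top\delta)^2 .
\]
\end{assumption}

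Let $V_H=\{(x_i^\top\delta\,\one\{i\in H\})_{i\le T}:\delta\in\RR^p\}$, let $V$
be this space for the whole design, and let $Q$ be the orthogonal projection
onto $V^\perp$. We now let $\sigma Z(H)$ be the length of the projection of
$X=(X_1,\ldots,X_T)$ on $QV_H$, and put $\rho=\|Q\,EX\|/\sigma$. Thus
$\sigma^2Z(H)^2$ is the fall in the residual sum of squares when separate
regressions are fitted on $H$ and $H^c$. Model \eqref{e-model} is the case
$p=B=t_0=1$, and the definitions then agree with the earlier ones.

\begin{theorem}\label{t-reg}
If Assumptions \ref{a-gp} and \ref{a-lev} hold, then both parts of Theorem
\ref{t-main} are valid in model \eqref{e-reg}, with the maximum in $M_T$ taken
over $\cH_{t_0}$, with $H^*\in\cH_{t_0}$ and $t\ge t_0$, and with $C_0$
depending only on $d,p,B$ and $\eps$.
\end{theorem}

Hence the regressors affect only the additive constant. In contrast with tests
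based on sums of residuals, the change $\delta$ may be orthogonal to the mean
regressor.

\section{A comparison of the R\'enyi and standardized statistics}\label{s-ren}

We return to model \eqref{e-model}. The R\'enyi statistic with trimming $t$ is
\[
D_T(t)=\max_{H\in\cH_t}|\bar X_H-\bar X_{H^c}|.
\]
For $d=1$ and $z_i=i$ it is the statistic of Horv\'ath et al.\ (2020). It is
aimed at alternatives in which the jump $|\Delta|$, rather than $\rho$, is
bounded from below. Accordingly we measure the change by
$\kappa=n_t^{1/2}|\Delta|/\sigma$. Fix $2\le t\le T/2$ and a number $L\ge1$ such
that
\begin{equation}\label{e-L}
F(1/t)\le e^L .
\end{equation}
The function $F$ need not be monotone, since a few outlying points can hide the
rest of the design. For the lower bound we require that \eqref{e-L} is nearly
attained at a slightly higher sampling rate.

\begin{condition}\label{c-reg}
$t\ge L^4$ and $F(L^4/t)\ge\exp(L-L^{1/2})$.
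\end{condition}

\begin{theorem}\label{t-ren}
Suppose that Assumption \ref{a-gp} and \eqref{e-L} hold, and $0<\eps<1$. There
is a constant $C_0$, depending only on $d$ and $\eps$, with the following
properties.

{\rm(i)} Under Assumption \ref{a-sg}, the test that rejects when
$n_t^{1/2}D_T(t)/\sigma>(2L)^{1/2}+C_0/2$ has size at most $\eps$. Its power is
at least $1-\eps$ whenever $H^*\in\cH_t$ and $\kappa\ge(2L)^{1/2}+C_0$.

{\rm(ii)} Let the errors be independent $N(0,\sigma^2)$, and let Condition
\ref{c-reg} hold. For every test there is an alternative with $H^*\in\cH_t$ and
$\kappa\ge(2L)^{1/2}-C_0$ at which the power exceeds the size by at most $\eps$.
\end{theorem}

\begin{rem}
The standardized statistic pays for the hulls at all sampling rates up to $1/t$,
and the R\'enyi statistic pays only for the last one. When $d=1$ we have
$F\le2$, so its critical value stays bounded however small $t/T$ is. The two
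facets are the two ends of the sample that produce the two variables in the
limit of Horv\'ath et al.\ (2020). For epidemic changes $Tu-1\le F(u)\le Tu$. If
$L=\log(T/t)\ge1$ and $t\ge L^4$, then \eqref{e-L} and Condition \ref{c-reg}
hold, and both statistics pay $(2\log(T/t))^{1/2}+O(1)$.
\end{rem}

\section{Implementation details and random designs}\label{s-ex}

\subsection{Computing the test}
We show in \eqref{e-F3} that $\Lambda_t$ agrees, up to factors depending on $d$,
with
\[
S_t=\sum_{h\in\cV}(j(h)+t)^{-d}.
\]
Using $S_t$ in \eqref{e-b} changes $b_t$ by a bounded amount. There are $O(T^d)$
hyperplanes in $\cV$ and $O(T^d)$ caps. We have not tried to obtain a useful
numerical value of $C_0$. With independent normal errors the null distribution
of $M_T$ depends on no unknown parameter, so critical values can be simulated.

For such errors in model \eqref{e-model}, $\sigma$ may be replaced by the sample
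standard deviation $\hat\sigma$. Indeed $b_t^2=O(\log T)$, while
$\hat\sigma/\sigma=1+O_P(T^{-1/2})$ under $H_0$ and
$\hat\sigma/\sigma\le1+O_P(T^{-1/2})+\rho (T-1)^{-1/2}$ under $H_A$. Theorem
\ref{t-main}(i) thus persists with $\eps+o(1)$ in place of $\eps$ as
$T\to\infty$.

\subsection{Random designs}
Suppose that the $z_i$ are random and independent of the errors. The preceding
results then apply conditionally on the design. For independent sampling the
boundary is essentially nonrandom.

\begin{theorem}\label{t-rand}
Let $z_1,\ldots,z_T$ be independent, with a common distribution that gives
probability zero to every hyperplane. Let $f(m)$ be the expected number of
facets of the convex hull of $z_1,\ldots,z_m$, and put
\[
\bar b_t^{\,2}=2\log\Big(2+\sum_{d\le m\le T/t}\frac{f(m)}{m}\Big).
\]
Then $P\{|b_t^2-\bar b_t^{\,2}|>x\}\le Ce^{-x/2}$ for all $x>0$ and
$1\le t\le T/2$, where $C$ depends only on $d$.
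\end{theorem}

The growth of $f(m)$ has been studied since R\'enyi and Sulanke (1963). The
orders below are from Dwyer (1991) for the Student law, Raynaud (1970) for the
normal law and the ball, and B\'ar\'any (1989) for polytopes. The last column
follows from Corollary \ref{c-main} and Theorem \ref{t-rand}. It holds for fixed
$d\ge2$ and independent normal errors as $T/t\to\infty$.

\medskip
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Law of $z_i$ & Order of $f(m)$ & $\rho_t^*$, up to an $O_P(1)$ term\\
\hline
multivariate Student & $1$ & $\{2\log\log(T/t)\}^{1/2}$\\
nondegenerate normal & $(\log m)^{(d-1)/2}$ & $\{(d+1)\log\log(T/t)\}^{1/2}$\\
uniform on a convex polytope & $(\log m)^{d-1}$ & $\{2d\log\log(T/t)\}^{1/2}$\\
uniform on a ball & $m^{(d-1)/(d+1)}$ & $\{2\frac{d-1}{d+1}\log(T/t)\}^{1/2}$\\
\hline
\end{tabular}
\end{center}

\appendix

\section{Proofs of main results}\label{s-pf}

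We take $\sigma=1$. The letter $C$ denotes positive constants that may change
from line to line and depend only on the parameters allowed in the result being
proved. Two facts about caps are used repeatedly.

\smallskip
\noindent(G1) A set of $K\ge1$ points in $\RR^d$ has at most
$2\sum_{i\le d}\binom{K-1}{i}\le2K^d$ caps; see Cover (1965). If $A\subset R$
and $H$ is a cap of $R$, then $H\cap A$ is a cap of $A$.

\smallskip
\noindent(G2) Every cap is an initial segment of an ordering of the points all
of whose initial segments are caps. To see this, perturb $\ell$ so that the cap
is unchanged and the values of $\ell$ at the points are distinct.

\smallskip
By its definition, $F(u)/u^d$ is nonincreasing, and hence
\begin{equation}\label{e-F1}
F(v)\le C\int_{v/2}^vF(u)\frac{du}{u}.
\end{equation}
A set of at least $d$ design points has at least two facets, so that
\begin{equation}\label{e-F2}
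2P\{\Bin(T,u)\ge d\}\le F(u)\le2(Tu)^d .
\end{equation}
In particular $F(u)\ge1/C$ for $u\ge1/T$. The integral
$\int_0^{1/t}u^{d-1}(1-u)^jdu$ is at most $\min\{t^{-d},(d-1)!(j+1)^{-d}\}$, and
$(1-u)^j\ge1/2$ for $u\le1/(2j+2t)$. Thus
\begin{equation}\label{e-F3}
S_t/C\le\Lambda_t\le CS_t .
\end{equation}

\subsection{Proof of Theorem \ref{t-spread}}

We label each $k$--point cap by its most overrepresented subset. If the overlap
energy is large, there are few configurations of labels. A topological argument
shows that these configurations account for all facets. Passing to an extremal
subset is a standard device for spread families; see Alweiss et al.\ (2021). The
use of topology to show that not every cap can be unbalanced was suggested to us
by the arguments of McMullen (2005) and Shapira and Weiss (2016) for lattices.

If $d=1$, then $f=2$ and the hypothesis cannot hold, so let $d\ge2$. Put
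$\tau=2K^d$, and let $c(J)=e^{\theta|J|}\one\{J\ne\emptyset\}$. Let $\pi$
minimize
\[
\sum_{H,H'}\pi(H)\pi(H')c(H\cap H')
\]
over all distributions on the $k$--point caps of $R$, and call the minimum
$\cE$. Clearly $\cE>0$. Differentiating along the segment from $\pi$ to the
point mass at $H$ gives
\begin{equation}\label{e-eq}
\sum_{H'}\pi(H')c(H\cap H')\ge\cE\quad\mbox{for every $k$--point cap }H .
\end{equation}
Write $\bar\pi(I)=\pi\{H':H'\supset I\}$, and for nonempty $A\subset R$ put
\[
m(A)=\max_{\emptyset\ne I\subset A}\bar\pi(I)e^{\theta|I|}.
\]
Fix a linear order of the subsets of $R$, and let $I(A)$ be the first maximizer.
A \emph{label} is a set $I(H)$, where $H$ is a $k$--point cap. In \eqref{e-eq}
the set $H\cap H'$ takes at most $\tau$ values, by (G1). Therefore
\begin{equation}\label{e-m}
m(H)\ge\cE/\tau\quad\mbox{for every $k$--point cap }H.
\end{equation}
Let $\mathcal N$ be the number of sequences $(I_1,\ldots,I_d)$ of labels with
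$|I_1\cup\cdots\cup I_d|\le K$.

\begin{lemma}\label{l-count}
$\mathcal N\le(K+1)^d(\tau^2/\cE+K\tau^3)^de^{\theta K}$.
\end{lemma}

\begin{proof}
If $I(H)\subset H'$, then $I(H)=I(H\cap H')$. By (G1), each $k$--point cap $H'$
thus contains at most $\tau$ labels. Hence every family $\mathcal I$ of labels
satisfies
\begin{equation}\label{e-few}
\sum_{I\in\mathcal I}\bar\pi(I)\le
\tau\,\pi\{H':H'\mbox{ contains a member of }\mathcal I\}.
\end{equation}
Fix $U\subset R$ with $|U|\le K$, and an integer $s\ge0$. We count the labels
$I$ with $|I\setminus U|=s$.

A label of this kind that is disjoint from $U$ has
$\bar\pi(I)\ge e^{-\theta s}\cE/\tau$, by \eqref{e-m}. By \eqref{e-few} there
are at most $\tau^2e^{\theta s}/\cE$ of these.

For each remaining label choose $H$ with $I=I(H)$, and classify the labels by
$A=H\cap U$ and $j=|I\cap U|=|I\cap A|\ge1$. There are at most $K\tau$ classes.
Within a class,
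\[
\bar\pi(I)=m(H)e^{-\theta(j+s)}\ge m(A)e^{-\theta(j+s)},
\]
and $m(A)\ge\bar\pi(I\cap A)\ge\bar\pi(I)>0$. A cap $H'$ that contains a member
of the class has $|H'\cap A|\ge j$. The set $J=H'\cap A$ takes at most $\tau$
values, and $\bar\pi(J)\le m(A)e^{-\theta j}$ when $|J|\ge j$. So the right side
of \eqref{e-few} is at most $\tau^2m(A)e^{-\theta j}$, and the class has at most
$\tau^2e^{\theta s}$ members.

In all, at most $(\tau^2/\cE+K\tau^3)e^{\theta s}$ labels have
$|I\setminus U|=s$. Apply this successively with $U=I_1\cup\cdots\cup I_{i-1}$
and $s=s_i=|I_i\setminus U|$. Since $s_1+\cdots+s_d\le K$, and there are at most
$(K+1)^d$ such sequences $(s_i)$, the lemma follows.
\end{proof}

\begin{lemma}\label{l-top}
$f\le(dK)^d\mathcal N$.
\end{lemma}

\begin{proof}
For a cap $G$ of $R$ with $k\le|G|\le K$, define the open set of directions
\[
O_G=\{w\in\mathbb S^{d-1}:\langle w,z-z'\rangle>0
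\mbox{ for all }z\in G,\ z'\in R\setminus G\}.
\]
These sets cover the sphere. Indeed, given $w$, let $G$ consist of the points at
which $\langle w,z\rangle$ is at least its $k$th largest value. At most $d$
points attain that value, so $k\le|G|\le K$, and $w\in O_G$. By the Lebesgue
number lemma, the sphere has a finite triangulation in which each simplex lies
in some $O_G$.

For each vertex $v$ choose a direction that belongs to every $O_G$ containing
$v$, and in which the points of $R$ have distinct projections. Let $H_v$ be the
cap of the $k$ highest points in this direction, and let $I_v=I(H_v)$. Then
\begin{equation}\label{e-inG}
I_v\subset H_v\subset G\qquad\mbox{whenever }v\in O_G .
\end{equation}
For each set $U\subset R$ contained in a cap of at most $K$ points, fix an
affine function $\ell_U$ that is positive on $U$ and positive at no more than
$K$ points of $R$. To the barycenter of a face $\omega$ of the triangulation
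assign $\ell_U$ with $U=\bigcup_{v\in\omega}I_v$, the union being over the
vertices of $\omega$. This is possible by \eqref{e-inG}. Linear interpolation on
the barycentric subdivision gives a continuous map $w\mapsto\phi_w$ from the
sphere to the affine functions. Let $g(w)\in\RR^d$ be the gradient of $\phi_w$.

Fix $w$. It lies in a simplex contained in some $O_G$, whose vertices can be
ordered as $v_1,\ldots,v_d$ so that $\phi_w$ is a convex combination of
\[
\ell_{U_1},\ldots,\ell_{U_d},\qquad U_i=I_{v_1}\cup\cdots\cup I_{v_i}.
\]
Let $W$ be the set of points of $R$ at which at least one of these $d$ functions
is positive. Then $|W|\le dK$. Also $W$ is determined by the sequence
$(I_{v_1},\ldots,I_{v_d})$, whose union lies in $G$. Hence at most $\mathcal N$
sets $W$ occur as $w$ varies.

Choose $z\in I_{v_1}$, and choose $z'\in R\setminus(G\cup W)$, which exists
since $|R|>(d+1)K$. All $d$ functions are positive at $z$, so
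$\phi_w(z)>0\ge\phi_w(z')$. Therefore both $g(w)$ and $w$ have a positive inner
product with $z-z'$, and the segment joining them avoids the origin. It follows
that $w\mapsto g(w)/\|g(w)\|$ is homotopic to the identity of the sphere. It has
degree one and so is onto.

Given a facet, choose $w$ such that $g(w)$ is a positive multiple of its outer
normal. Then $\phi_w$ attains its maximum over $R$ at the $d$ vertices of the
facet, and this maximum is positive. These vertices therefore lie in $W$. Each
set $W$ has at most $(dK)^d$ subsets of size $d$.
\end{proof}

\noindent{\it Proof of Theorem \ref{t-spread}.}
Lemmas \ref{l-count} and \ref{l-top} give
\[
(fe^{-\theta K})^{1/d}\le dK(K+1)(\tau^2/\cE+K\tau^3)\le P_K\max(1,1/\cE).
\]
The left side exceeds $P_K$, so the maximum equals $1/\cE$. Hence
$\cE\le P_K(e^{\theta K}/f)^{1/d}$.\qed

\subsection{Proof of part (i) of Theorems \ref{t-main}, \ref{t-reg} and
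\ref{t-ren}}

Lemma \ref{l-cs} is a form of the sampling argument of Clarkson and Shor (1989).
Lemma \ref{l-net} is a variant of the shallow packing lemma of Dutta et al.\
(2016), which we prove by the random extraction method of Dudley (1978).

\begin{lemma}\label{l-cs}
Let $0<v<q\le1$, and let $\Gamma=\sum_S(1-v/q)^{|S|}$, the sum being over the
caps $S$ of $R_q$. Then $E\Gamma\le2^d\{1+(q/v)^dF(v)\}$.
\end{lemma}

\begin{proof}
If $|R_q|\le d$, then $\Gamma\le2^d$. Otherwise, for a cap $S$, the affine
functions that are nonnegative on $S$ and nonpositive on $R_q\setminus S$ form a
nonzero pointed polyhedral cone. An extreme ray of this cone vanishes at $d$
points of $R_q$. So there is an $h\in\cV$, spanned by points of $R_q$, such that
$S$ consists of the points of $R_q$ on the positive side of $h$ and some of the
$d$ points on $h$. Since $E(1-v/q)^{\Bin(j,q)}=(1-v)^j$, we get
$E\Gamma\le2^d+2^d\sum_hq^d(1-v)^{j(h)}$.
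\end{proof}

Let $\cU(s)$ be the set of unit vectors in the spaces $QV_H$, where $H$ runs
over the caps with $s/2\le|H|\le s$ and $t_0\le|H|\le T/2$. An $r$--net of a set
is a subset within distance $r$ of all its points.

\begin{lemma}\label{l-net}
Suppose that Assumptions \ref{a-gp} and \ref{a-lev} hold. Let $0<v\le1/2$,
$vs\ge1$ and $M=e^{8vs}(1+F(v))$. For $0<r\le1$, the set $\cU(s)$ has an
$r$--net with at most $CM(\log M)^dr^{-C}$ elements.
\end{lemma}

\begin{proof}
If $T<4B$, the unit sphere of $\RR^T$ has bounded dimension and the claim is
clear. So let $T\ge4B$, and let $0<\zeta\le1/(4B)$. Among the caps that define
$\cU(s)$, take a maximal family whose symmetric differences have at least
$\zeta s$ points. Let $N$ be its size. We claim that
\begin{equation}\label{e-pack}
N\le CM(\log M)^d\zeta^{-2d}.
\end{equation}
We may assume $N\ge2$. Put $q=\min\{1,\max(2v,4\log N/(\zeta s))\}$. The traces
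of the $N$ caps on $R_q$ are distinct, except with probability at most
$N^2(1-q)^{\zeta s}/2\le1/8$. Their average size is at most $4qs$, except with
probability at most $1/4$. When both events occur, Jensen's inequality gives
$\Gamma\ge N(1-v/q)^{4qs}\ge Ne^{-8vs}$. Since $q/v\le4\log N/\zeta$, Lemma
\ref{l-cs} yields $N\le CM(\log N/\zeta)^d$. This implies first
$\log N\le C\log(M/\zeta)$ and then \eqref{e-pack}.

Next let $H$ be one of the caps that define $\cU(s)$. By (G2), $H^c$ is reached
from the whole design by removing at most $T/2$ points one at a time, through
caps of at least $T/2$ points. By Assumption \ref{a-lev}, every $y\in V$
satisfies
\[
\sum_{i\in H^c}y_i^2\ge(1-2B/T)^{T/2}\|y\|^2\ge e^{-2B}\|y\|^2 .
\]
For $w\in V_H$ take $y=w-Qw$, which equals $-Qw$ on $H^c$. We obtain
$\|w\|\le(1+e^B)\|Qw\|$.

Let $H'$ be a member of the maximal family with $|H\triangle H'|<\zeta s$, and
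let $w'\in V_{H'}$ have the same coefficient vector as $w$. Assumption
\ref{a-lev} gives $\|w'\|^2\le\|w\|^2+2B\zeta\|w'\|^2$, so that
$\|w'\|^2\le2\|w\|^2$. It also gives
\[
\|w-w'\|^2\le2B\zeta\max(\|w\|^2,\|w'\|^2)\le4B\zeta\|w\|^2 .
\]
Thus each element of $\cU(s)$ is within $C\zeta^{1/2}$ of one of $N$ subspaces
of dimension at most $p$. Take $\zeta=r^2/C$ so that this distance is at most
$r/4$, and cover the unit ball of each subspace by $(C/r)^p$ balls of radius
$r/4$. The concentric balls of radius $r/2$ cover $\cU(s)$. Choose one point of
$\cU(s)$ from each of them that meets it.
\end{proof}

\begin{lemma}\label{l-chain}
Let $b,A\ge1$, and let $\cU$ be a set of unit vectors that has an $r$--net of at
most $e^{b^2/2}(Ab/r)^A$ elements for all $0<r\le1$. Under Assumption
\ref{a-sg}, there is $y_0=y_0(A)$ such that
\[
P\Big\{\sup_{w\in\cU}|\langle w,e\rangle|>b+7y\Big\}\le e^{-by/2}
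\qquad\mbox{for all }y\ge y_0 .
\]
\end{lemma}

\begin{proof}
Take nets of radii $2^{-j}/b$, $j\ge0$. The $j$th has at most
$\exp\{b^2/2+C(b+j)\}$ elements. Write $w$ as its nearest point in the net with
$j=0$ plus the differences of its nearest points in successive nets. The first
term contributes at most $b+y$ for all $w$, except with probability
$2e^{Cb-by}$. For $j\ge1$ there are at most $e^{Cb^2j}$ differences, each of
length at most $3\cdot2^{-j}/b$. They contribute at most $3jy2^{-j}$, except
with probability $2\exp(Cb^2j-b^2j^2y^2/2)$, which is at most $2e^{-bjy}$ for
large $y$. Since $\sum_j3j2^{-j}=6$, the lemma follows.
\end{proof}

\noindent{\it Proof of Theorems \ref{t-main}(i) and \ref{t-reg}(i).}
Since $QV_H=QV_{H^c}$, only caps with $|H|\le T/2$ need be considered. Under
$H_0$, $Z(H)$ is the supremum of $\langle w,e\rangle$ over the unit vectors of
$QV_H$. Let $t\ge t_0$. The unit vectors that arise from $\cH_t$ lie in the sets
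$\cU(s_i)$ with $s_i=2^it\le T$, $i\ge1$. We apply Lemma \ref{l-net} with
$v=1/s_i$. By \eqref{e-F1} and \eqref{e-F2}, the resulting numbers $M$ sum to at
most $C\Lambda_t\le Ce^{b_t^2/2}$. So the union of these sets satisfies the
hypothesis of Lemma \ref{l-chain} for every $b\ge b_t$, with $A=A(d,p,B)$.

For an integer $b\ge2$, consider the caps $H\in\cH_{t_0}$ with
$b-1<b_{t(H)}\le b$. They belong to $\cH_t$, where $t$ is the least $t(H)$ among
them, and $b_t\le b$. Every cap is covered in this way because $b_t>1$. Hence,
under $H_0$,
\[
P\{M_T>1+7y\}\le\sum_{b\ge2}e^{-by/2}\le\eps
\]
for large $y$. Under the alternative, $Z(H^*)\ge\rho+\langle w,e\rangle$ with
$w=Q\,EX/\|Q\,EX\|$. If $\rho\ge b_{t(H^*)}+C_0$, the test therefore accepts
with probability at most $\exp(-C_0^2/8)$.\qed

\medskip
\noindent{\it Proof of Theorem \ref{t-ren}(i).}
Apply Lemma \ref{l-net} with $s=2^it$ and $v=1/t$. Then $M\le2e^{b^2/2}$ for
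$b=(2L+16\cdot2^i)^{1/2}$, and $4\cdot2^{i/2}\le b\le(2L)^{1/2}+4\cdot2^{i/2}$.
For the caps that define $\cU(2^it)$ we have
$(n_t/n_{|H|})^{1/2}\le\min(1,2^{1-i/2})$. By Lemma \ref{l-chain}, under $H_0$,
\[
P\big\{n_t^{1/2}D_T(t)>(2L)^{1/2}+8+7y\big\}
\le\sum_{i\ge1}\exp(-2^{1+i/2}y)\le\eps
\]
for large $y$. Under the alternative,
$n_t^{1/2}D_T(t)\ge\kappa-|\langle w,e\rangle|$ for a fixed unit vector $w$,
which gives the power.\qed

\subsection{Proof of part (ii) of Theorems \ref{t-main}, \ref{t-reg} and
\ref{t-ren}}

The factor $P_K$ in Theorem \ref{t-spread} is too large when $k$ is comparable
to a power of $T$. We therefore apply that theorem to a thinned design, in which
the relevant caps have about $L^4$ points. Given $L\ge1$ and an integer
$k\in[L^4,2L^4]$, call a real number $s$ \emph{admissible} if
\[
k\le s\le T/L\qquad\mbox{and}\qquad F(v)\le e^{2L}\mbox{ for some }
v\in[1/s,2/s].
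\]

\begin{lemma}\label{l-lift}
There are $L_0$ and $C_1\ge1$, depending only on $d$, such that the following
holds for $L\ge L_0$ and $\eta=C_1L^{-3/2}$. If $s$ is admissible,
$\gamma\ge L^{1/2}$ and $0\le\lambda\le\log F(k/s)-\gamma$, then there is a
distribution on the caps with $\big||H|-s\big|\le\eta s$ such that two
independent draws satisfy
\[
E\left[\exp\left(\lambda\frac{|H\cap H'|}{|H|}\right)
\one\{|H\cap H'|>\eta s\}\right]\le e^{-\gamma/(2d)} .
\]
\end{lemma}

\begin{proof}
Throughout, $L$ is large. Put $u=k/s$, so that $k/2\le u/v\le k$. Let $\Gamma$
be as in Lemma \ref{l-cs} with $q=u$. Then $\Gamma\ge1$, $E\Gamma\le e^{3L}$ and
$F(u)\le k^dF(v)\le e^{3L}$. In particular $\lambda\le3L$. For a subset $R$ of
the design define
\[
\Xi(R)=\max\big|\,|H\cap H'\cap R|-u|H\cap H'|\,\big|,
\]
the maximum being over caps $H,H'$ with at most $2s$ points.

\emph{Step 1: the thinned design reproduces overlaps.} Let $Y$ be the largest
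value of $|H\cap R_u|$ over these caps. Then $Y\le2k+\Xi(R_u)$. Since
$1-v/u\ge e^{-4/k}$, there are at most $\Gamma e^{4Y/k}$ different sets
$H\cap R_u$, and at most the square of this number of sets $H\cap H'\cap R_u$.
Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[
E\,\Xi(R_u)\le2E\big\{2Y\log(2\Gamma^2e^{8Y/k})\big\}^{1/2}
\le C(L\,EY)^{1/2}+8k^{-1/2}EY .
\]
The second step uses the Cauchy--Schwarz and Jensen inequalities. Inserting
$EY\le2k+E\,\Xi(R_u)$ and using $k\ge L^4$, we obtain
$E\,\Xi(R_u)\le C(Lk)^{1/2}\le CkL^{-3/2}$.

\emph{Step 2: it can at the same time have many facets.} As
$1-u\le(1-v)e^{-u/2}$,
\[
\sum_{h:\,uj(h)>6L}u^d(1-u)^{j(h)}\le k^dF(v)e^{-3L}\le1 .
\]
Let $uj(h)\le6L$. Conditionally on $h$ being a facet, $R_u$ is distributed as
the set $R^h$ obtained from $R_u$ by deleting the points beyond $h$ and adding
the $d$ points on $h$. We have $E|R_u\triangle R^h|\le6L+d$, and hence
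$E\,\Xi(R^h)\le CkL^{-3/2}$. Call $R$ \emph{good} if $\Xi(R)\le\eta k$ and
$|R|>(d+1)(k+d)$. The variable $|R_u|$ is binomial with mean $Tu\ge kL$. By the
inequalities of Markov and Chebyshev, $R^h$ is good with probability at least
$1/2$ if $C_1$ is large. Writing $f(R)$ for the number of facets, and summing
over $h$, we find
\[
E\big[f(R_u)\one\{R_u\mbox{ is good}\}\big]\ge(F(u)-1)/2\ge F(u)/4,
\]
because $F(u)\ge e^\gamma\ge2$. Fix a good set $R$ with $f=f(R)\ge F(u)/4$.

\emph{Step 3: the prior.} Put $\theta=\lambda/k$. Then
$e^{\theta K}/f\le4e^{\theta d-\gamma}\le8e^{-\gamma}$, while $P_K\le L^C$. So
Theorem \ref{t-spread} applies to $R$. Extend each $k$--point cap of $R$ to a
cap $H$ of the design. If $|H|>2s$, then by (G2) $H$ would contain a cap of
$\lfloor2s\rfloor$ points, and hence at least $2k-1-\eta k>k$ points of $R$.
Thus $|H|\le2s$. With $J=|H\cap H'\cap R|$, goodness now gives
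\[
\big||H|-s\big|\le\eta s,\qquad|H\cap H'|\le(J/k+\eta)s .
\]
So $|H\cap H'|/|H|\le J/k+4\eta$, and $|H\cap H'|>\eta s$ implies $J\ge1$. The
expectation in the lemma is therefore at most
$e^{4\eta\lambda}P_K(8e^{-\gamma})^{1/d}\le e^{-\gamma/(2d)}$.
\end{proof}

The next lemma combines several sizes of caps. Its proof uses the truncated
second moment method; see Ingster and Suslina (2003).

\begin{lemma}\label{l-test}
For $0<\eps<1$ there are $D$ and $L_1$, depending only on $d$ and $\eps$, such
that the following holds for $L\ge L_1$. Let $s_1,\ldots,s_N$ be admissible,
with $s_{i+1}\ge L^3s_i$ and $F(k/s_i)\ge F_0\ge1$. Let $a>0$ satisfy
\[
a^2/2\le\min\{L,\ \log(NF_0)-DL^{1/2}\}.
\]
Let $P_0$ and $P_H$ be the normal laws on $\RR^T$ with identity covariance and
means $0$ and $a|H|^{-1/2}\one_H$. Then for every test $\psi$ there is a cap $H$
such that $E_H\psi\le E_0\psi+\eps$ and $\big||H|-s_i\big|\le\eta s_i$ for some
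$i$.
\end{lemma}

\begin{proof}
Choose $\xi>0$ with $\xi+(3\xi)^{1/2}\le\eps$. Define the event
\[
\Omega_H=\Big\{\sum_{i\in H\cap G}(X_i-a|H|^{-1/2})\le c|H|^{1/2}
\mbox{ for all caps }G\Big\}.
\]
Under $P_H$ the summands are independent standard normal. The vectors
$|H|^{-1/2}\one_{H\cap G}$ have $r$--nets of size $(C/r)^{2(d+1)}$, by Haussler
(1995). By Dudley's entropy bound, the expected maximum of the sums is at most
$C|H|^{1/2}$. This maximum is nonnegative, so we can fix $c=c(d,\xi)$ such that
$P_H(\Omega_H)\ge1-\xi$ for all $H$. Put $D=8d(c+1)$ and $\gamma=DL^{1/2}/2$.

If $F_0\ge e^\gamma$, let $\pi_i$ be given by Lemma \ref{l-lift} with $s=s_i$
and $\lambda=\log F_0-\gamma$. In this case $a^2/2\le\lambda+\log N$. If
$F_0<e^\gamma$, let $\pi_i$ be the point mass at a cap of $\lceil s_i\rceil$
points. In this case $a^2/2\le\log N-\gamma$. In both cases independent draws
from $\pi_i$ satisfy
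\begin{equation}\label{e-one}
\frac1NE\left[\exp\left(\frac{a^2|H\cap H'|}{2|H|}\right)
\one\{|H\cap H'|>\eta s_i\}\right]\le e^{-\gamma/(2d)} .
\end{equation}
Let $\pi=N^{-1}\sum_i\pi_i$, $\mathcal L_H=dP_H/dP_0$ and
$\tilde{\mathcal L}=\sum_H\pi(H)\mathcal L_H\one_{\Omega_H}$. Then
$E_0\tilde{\mathcal L}\ge1-\xi$.

We have $E_0\mathcal L_H\mathcal L_{H'}=e^{a^2r}$ with
$r=|H\cap H'|/(|H||H'|)^{1/2}$. If $H$ and $H'$ come from different $\pi_i$,
then $r\le2L^{-3/2}\le2\eta$. The bound $r\le2\eta$ also holds if both come from
$\pi_i$ and $|H\cap H'|\le\eta s_i$.

For the remaining pairs, split $\mathcal L_H$ into its factors over $H\cap H'$
and $H\setminus H'$. On $\Omega_H$ the first factor is at most
$\exp\{ac+a^2|H\cap H'|/(2|H|)\}$. The product of the second factor and
$\mathcal L_{H'}$ has mean one under $P_0$. Together with \eqref{e-one} and
$a^2\le2L$, this gives
\[
E_0\tilde{\mathcal L}^2\le e^{4L\eta}
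+\exp\big\{c(2L)^{1/2}-2(c+1)L^{1/2}\big\}\le1+\xi
\]
for large $L$. Hence $E_0(\tilde{\mathcal L}-1)^2\le3\xi$, and
\[
\sum_H\pi(H)E_H\psi\le\xi+E_0\psi\tilde{\mathcal L}
\le E_0\psi+\xi+(3\xi)^{1/2}.\qedhere
\]
\end{proof}

\noindent{\it Proof of Theorems \ref{t-main}(ii) and \ref{t-reg}(ii).}
Let $L=\log(2+\Lambda_t)$, so that $b_t=(2L)^{1/2}$. If $L$ is below any given
constant, we take $C_0\ge b_t$, and a sufficiently small change on any
$H\in\cH_t$ proves the claim. So let $L$ be large. Put $k=\lceil L^4\rceil$ and
$u_0=L^6/T$.

By \eqref{e-F2}, $\Lambda_t\le2(T/t)^d$, so $u_0<1/t$. The same inequality shows
that $(0,u_0)$ contributes at most $2L^{6d}\le\Lambda_t/2$ to $\Lambda_t$, and
that $F\ge1$ on $[u_0,1/t]$. In particular $\log(1/(tu_0))\le\Lambda_t$.
Averaging over the starting point, we find a geometric progression with ratio
$L^3$ in $[u_0,1/t]$ along which the values of $F$ sum to at least
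$\Lambda_t/(6\log L)$. It has at most $\Lambda_t+1$ terms. Arrange these values
as $F_{(1)}\ge F_{(2)}\ge\cdots$. Their sum is at most
$(1+L)\max_NNF_{(N)}$. Hence there are $N$ terms $u_i$ of the progression and a
number $F_0\ge1$ with
\[
F(u_i)\ge F_0,\qquad
NF_0\ge\frac{\Lambda_t}{6(1+L)\log L}\ge\exp(L-L^{1/2}).
\]
The numbers $s_i=k/u_i$ lie in $[kt,T/L]$. They are admissible, since
$F(1/s_i)\le C\Lambda_t\le e^{2L}$ by \eqref{e-F1}. Apply Lemma \ref{l-test}
with
\begin{equation}\label{e-a}
a^2=2L-2(D+1)L^{1/2},\qquad\mbox{so that}\qquad a\ge(2L)^{1/2}-2^{1/2}(D+1).
\end{equation}
The resulting cap has $t\le|H|\le2T/L$, so $H\in\cH_t$, and $P_H$ is an
alternative in which only the intercept changes. By Assumption \ref{a-lev} for
the whole design, the coordinates of a unit vector in $V$ are at most
$(B/T)^{1/2}$ in absolute value. The projection of $\one_H$ on $V$ thus has
squared length at most $B|H|^2/T$. Therefore $\rho^2\ge a^2(1-2B/L)$, and
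$\rho\ge b_t-C_0$.\qed

\medskip
\noindent{\it Proof of Theorem \ref{t-ren}(ii).}
Again we may assume that $L$ is large. Put $u=L^4/t$, $k=\lceil L^4+L^3\rceil$
and $s=k/u$. Then $s\ge k$ and $1+1/L\le s/t\le1+2/L$. Condition \ref{c-reg} and
\eqref{e-F2} give $T/t\ge e^{L/(2d)}$, so that $s\le T/L$. By \eqref{e-L}, $s$
is admissible with $v=1/t$. Apply Lemma \ref{l-test} with $N=1$,
$F_0=\exp(L-L^{1/2})$ and $a$ as in \eqref{e-a}. Since $L\eta\to0$, the
resulting cap has $t\le|H|\le t(1+3/L)\le T/2$. Finally
$\kappa^2=a^2n_t/|H|\ge a^2(1-4/L)$, so $\kappa\ge(2L)^{1/2}-C_0$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{c-main}.}
The sequence $b_t$ is nonincreasing. The bound on $\rho_t^*$ follows from
Theorem \ref{t-main} with $\eps<\min(\alpha,\beta,1-\alpha-\beta)$. Part (i)
also gives the upper bound on $\max_{\cH_t}Z(H)$. For the lower bound, consider
the test that rejects when this maximum exceeds $b_t-C_0-y$, where
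$e^{-y^2/2}=\eps$. Its power is at least $1-\eps$ at every alternative with
$H^*\in\cH_t$ and $\rho\ge b_t-C_0$. By part (ii), it rejects under $H_0$ with
probability at least $1-2\eps$.\qed

\subsection{Proof of Theorem \ref{t-rand}}

Assumption \ref{a-gp} holds almost surely. Write $S=S_t$, and let $S^{(i)}$ be
the same sum for the design without $z_i$.

\begin{lemma}\label{l-del}
$\sum_{i=1}^T|\log S-\log S^{(i)}|\le C$.
\end{lemma}

\begin{proof}
Put $w(j)=(j+t)^{-d}$. Deleting $z_i$ removes the hyperplanes through $z_i$, and
lowers $j(h)$ by one for those with $z_i$ on their positive side. For $j\ge1$ we
have $w(j-1)\le2^dw(j)$ and $j\{w(j-1)-w(j)\}\le d2^dw(j)$. Hence
\[
S^{(i)}\le2^dS\qquad\mbox{and}\qquad\sum_i|S-S^{(i)}|\le d(1+2^d)S .
\]
It remains to show that $S\le CS^{(i)}$. Let $h$ pass through $z_i$, and let
$\ell$ be an affine function that defines it. The affine functions that vanish
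at the other $d-1$ points of $h$ form a two--dimensional space. Those $\ell'$ in
this space with $\ell'(z_l)\ell(z_l)\ge0$ for all $l\ne i$ form a nonzero cone,
which is pointed because $T-1\ge d+1$. An extreme ray vanishes at one further
point $z_l$, $l\neq i$. It defines an oriented hyperplane $h'$ of the reduced
design with at most $j(h)$ points of that design on its positive side. Each $h'$
arises from at most $2d$ choices of $h$. Thus $S\le(1+2d)S^{(i)}$.
\end{proof}

\noindent{\it Proof of Theorem \ref{t-rand}.}
Put $Y=\log S$ and $Y_i=\log S^{(i)}$. These variables are bounded, and $Y_i$
does not depend on $z_i$. Theorem 6.6 of Boucheron et al.\ (2013) states that,
for all real $\lambda$,
\[
\lambda E[Ye^{\lambda Y}]-Ee^{\lambda Y}\log Ee^{\lambda Y}
\le\sum_iE\big[e^{\lambda Y}\varphi(-\lambda(Y-Y_i))\big],
\qquad\varphi(x)=e^x-x-1 .
\]
By Lemma \ref{l-del}, the right side is at most $C\lambda^2Ee^{\lambda Y}$ for
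$|\lambda|\le1$. So the derivative of $\lambda^{-1}\log Ee^{\lambda Y}$ is at
most $C$ on $[-1,1]$, and integration gives $ES\cdot E(1/S)\le C$. By
\eqref{e-F3} and Markov's inequality,
\begin{equation}\label{e-conc}
P\{|\log\Lambda_t-\log E\Lambda_t|>x\}\le Ce^{-x}.
\end{equation}

Let $r=T/t$ and $\Sigma=\sum_{d\le m\le r}f(m)/m$. Since
$EF(u)=\sum_{m\ge d}f(m)P\{\Bin(T,u)=m\}$, integration gives
\[
E\Lambda_t=\sum_{m=d}^T\frac{f(m)}{m}P\{\Bin(T,1/t)\ge m\}.
\]
The probabilities are at least $1/2$ for $m\le r$, so $E\Lambda_t\ge\Sigma/2$.
If $r<4d$, then $E\Lambda_t\le C$ by \eqref{e-F2}. Suppose that $r\ge4d$. The
ratio $f(m)/\binom md$ is nonincreasing, because it is the expected number of
facets spanned by $z_1,\ldots,z_d$ in the hull of $z_1,\ldots,z_m$. Comparing
with the integers in $[r/2,r]$, we get $f(m)\le C(m/r)^d\Sigma$ for $m>r$. The
terms with $m>r$ thus contribute at most
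$C\Sigma r^{-d}E[\Bin(T,1/t)^d]\le C\Sigma$. In both cases $2+E\Lambda_t$ and
$2+\Sigma$ agree up to a constant factor, and the theorem follows from
\eqref{e-conc}.\qed

\begin{thebibliography}{99}

\bibitem{apv} Abdalla, P., Paouris, G.\ and Vershynin, R.: On the geometry of
Gaussian mean shift detection. Preprint (2026), arXiv:2611.14264.

\bibitem{abdl} Addario--Berry, L., Broutin, N., Devroye, L.\ and Lugosi, G.: On
combinatorial testing problems. {\it Annals of Statistics} {\bf 38}(2010),
3063--3092.

\bibitem{alwz} Alweiss, R., Lovett, S., Wu, K.\ and Zhang, J.: Improved bounds
for the sunflower lemma. {\it Annals of Mathematics} {\bf 194}(2021), 795--815.

\bibitem{and} Andrews, D.W.K.: Tests for parameter instability and structural
change with unknown change point. {\it Econometrica} {\bf 61}(1993), 821--856.

\bibitem{acd} Arias--Castro, E., Cand\`es, E.J.\ and Durand, A.: Detection of an
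anomalous cluster in a network. {\it Annals of Statistics} {\bf 39}(2011),
278--304.

\bibitem{adh} Arias--Castro, E., Donoho, D.L.\ and Huo, X.: Near--optimal
detection of geometric objects by fast multiscale methods. {\it IEEE
Transactions on Information Theory} {\bf 51}(2005), 2402--2425.

\bibitem{bar} B\'ar\'any, I.: Intrinsic volumes and $f$--vectors of random
polytopes. {\it Mathematische Annalen} {\bf 285}(1989), 671--699.

\bibitem{bfghr} B\'ar\'any, I., Fradelizi, M., Goaoc, X., Hubard, A.\ and Rote,
G.: Random polytopes and the wet part for arbitrary probability distributions.
{\it Annales Henri Lebesgue} {\bf 3}(2020), 701--715.

\bibitem{blm} Boucheron, S., Lugosi, G.\ and Massart, P.: {\it Concentration
Inequalities.} Oxford University Press, 2013.

\bibitem{cw} Chan, H.P.\ and Walther, G.: Detection with the scan and the
average likelihood ratio. {\it Statistica Sinica} {\bf 23}(2013), 409--428.

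\bibitem{cs} Clarkson, K.L.\ and Shor, P.W.: Applications of random sampling in
computational geometry, II. {\it Discrete and Computational Geometry}
{\bf 4}(1989), 387--421.

\bibitem{cov} Cover, T.M.: Geometrical and statistical properties of systems of
linear inequalities with applications in pattern recognition. {\it IEEE
Transactions on Electronic Computers} {\bf 14}(1965), 326--334.

\bibitem{ch} Cs\"org\H{o}, M.\ and Horv\'ath, L.: {\it Limit Theorems in
Change--Point Analysis.} Wiley, 1997.

\bibitem{de} Darling, D.A.\ and Erd\H{o}s, P.: A limit theorem for the maximum
of normalized sums of independent random variables. {\it Duke Mathematical
Journal} {\bf 23}(1956), 143--155.

\bibitem{dud} Dudley, R.M.: Central limit theorems for empirical measures.
{\it Annals of Probability} {\bf 6}(1978), 899--929.

\bibitem{ds} D\"umbgen, L.\ and Spokoiny, V.G.: Multiscale testing of
qualitative hypotheses. {\it Annals of Statistics} {\bf 29}(2001), 124--152.

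\bibitem{deg} Dutta, K., Ezra, E.\ and Ghosh, A.: Two proofs for shallow
packings. {\it Discrete and Computational Geometry} {\bf 56}(2016), 910--939.

\bibitem{dwy} Dwyer, R.A.: Convex hulls of samples from spherically symmetric
distributions. {\it Discrete Applied Mathematics} {\bf 31}(1991), 113--132.

\bibitem{fsl} Fan, A., Song, R.\ and Lu, W.: Change--plane analysis for subgroup
detection and sample size calculation. {\it Journal of the American Statistical
Association} {\bf 112}(2017), 769--778.

\bibitem{hau} Haussler, D.: Sphere packing numbers for subsets of the Boolean
$n$--cube with bounded Vapnik--Chervonenkis dimension. {\it Journal of
Combinatorial Theory, Series A} {\bf 69}(1995), 217--232.

\bibitem{hmr} Horv\'ath, L., Miller, C.\ and Rice, G.: A new class of change
point test statistics of R\'enyi type. {\it Journal of Business and Economic
Statistics} {\bf 38}(2020), 570--579. arXiv:1904.02250.

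\bibitem{is} Ingster, Yu.I.\ and Suslina, I.A.: {\it Nonparametric
Goodness--of--Fit Testing Under Gaussian Models.} Springer, 2003.

\bibitem{kmw} K\"onig, C., Munk, A.\ and Werner, F.: Multidimensional multiscale
scanning in exponential families: limit theory and statistical consequences.
{\it Annals of Statistics} {\bf 48}(2020), 655--678.

\bibitem{llss} Lee, S., Liao, Y., Seo, M.H.\ and Shin, Y.: Factor--driven
two--regime regression. {\it Annals of Statistics} {\bf 49}(2021), 1656--1678.

\bibitem{mcm} McMullen, C.T.: Minkowski's conjecture, well--rounded lattices and
topological dimension. {\it Journal of the American Mathematical Society}
{\bf 18}(2005), 711--734.

\bibitem{ray} Raynaud, H.: Sur l'enveloppe convexe des nuages de points
al\'eatoires dans $R^n$. I. {\it Journal of Applied Probability} {\bf 7}(1970),
35--48.

\bibitem{rs} R\'enyi, A.\ and Sulanke, R.: \"Uber die konvexe H\"ulle von $n$
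zuf\"allig gew\"ahlten Punkten. {\it Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und Verwandte Gebiete} {\bf 2}(1963), 75--84.

\bibitem{sl} Seo, M.H.\ and Linton, O.: A smoothed least squares estimator for
threshold regression models. {\it Journal of Econometrics} {\bf 141}(2007),
704--735.

\bibitem{sha} Shangguan, C.: Thresholds and spread in set systems of bounded
VC--dimension. Preprint (2026), arXiv:2609.30263.

\bibitem{sw} Shapira, U.\ and Weiss, B.: Stable lattices and the diagonal group.
{\it Journal of the European Mathematical Society} {\bf 18}(2016), 1753--1767.

\bibitem{vflr} Verzelen, N., Fromont, M., Lerasle, M.\ and Reynaud--Bouret, P.:
Optimal change--point detection and localization. {\it Annals of Statistics}
{\bf 51}(2023), 1586--1610.

\end{thebibliography}
\end{document}
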